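# Approximating quadratic programming with bound constraints from few gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many gradient evaluations a randomized method needs to approximate the global maximum of a quadratic function of $n$ variables over a box. The expected error is measured as a fraction of the range of the function. For an arbitrary quadratic, $O(\log^2 n)$ evaluations and a nearly linear number of arithmetic operations achieve Ye's bound $4/7$. For convex quadratics there is a sharp threshold: every fixed error above $1-2/\pi$ is achieved with $O(\log^2 n)$ evaluations, and every fixed error below it requires $\Omega(n)$, even with unlimited computation. For concave quadratics, error $\epsilon$ takes $O(\log^2 n+\epsilon^{-1/2})$ evaluations. The upper bounds come from a diagonal scaling algorithm. It solves the semi-definite relaxation to within an expected fraction $\delta$ of its range using $O(\delta^{-5/2}\log^2(n/\delta))$ matrix-vector products.

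**Key words.** Quadratic programming, semi-definite relaxation, first-order method, oracle complexity

## 1 Introduction

We are concerned with the problem

$$\text{(QP)}\qquad \begin{array}{ll}\text{Maximize} & q(x):=x^TQx+c^Tx\\ \text{Subject to} & -e\le x\le e,\end{array}$$

in which $Q\in\Re^{n\times n}$ is symmetric, $n\ge2$, and $e$ is the all-ones vector. Write $\bar q$ and $\underline q$ for the largest and smallest values of $q$ on the box. A randomized method has *accuracy* $\epsilon$ on a class of objectives if, for every objective in the class, it returns a feasible $\hat x$ with

$$\bar q-\mathrm E\,q(\hat x)\le\epsilon\,(\bar q-\underline q).$$

Building on Goemans and Williamson [14] and Nesterov [20], Ye [26] obtained accuracy $\pi/2-1<4/7$ for all objectives by rounding a semi-definite program (SDP). For convex objectives the accuracy is $1-2/\pi$, and Briët, Regev and Saket [9] proved that any smaller constant is NP-hard to achieve. Related inequalities are discussed in [13, 16].

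Large instances of (QP) are usually treated by gradient methods, which raises two questions. Can such a method give a global guarantee like Ye's at a cost nearly independent of the dimension? Is the constant of the relaxation a barrier for all such methods?

To make this precise, let a method choose points of $\Re^n$ adaptively and receive the gradient of $q$ at each of them. It has no other access to $q$. Since $\nabla q(0)=c$, an evaluation amounts to one product of $Q$ with a vector, and $n+1$ evaluations determine the problem. We prove the following bounds.

| Objective | Accuracy $\epsilon$ | Gradient evaluations |
|---|---|---|
| arbitrary | fixed, $\pi/2-1<\epsilon<1$ | between $\Omega(\log n)$ and $O(\log^2n)$ |
| convex | fixed, $1-2/\pi<\epsilon<1$ | between $\Omega(\log n)$ and $O(\log^2n)$ |
| convex or arbitrary | fixed, $0\le\epsilon<1-2/\pi$ | $\Theta(n)$ |
| concave | any $0<\epsilon<1$ | $O(\log^2n+\epsilon^{-1/2})$ |

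The lower bounds need no complexity assumption. The algorithms use $O(n)$ further operations per evaluation, in exact real arithmetic with square roots and Gaussian samples. We have not optimized the constants. For indefinite objectives, our theorems do not decide the accuracies between $1-2/\pi$ and $\pi/2-1$.

Several fast algorithms are known for the relaxation. Let $\mathrm{nnz}(Q)$ be the number of nonzero entries of $Q$. Arora and Kale [3] gave a nearly linear time algorithm for Maxcut. Lee and Padmanabhan [18] obtained additive error $\delta\sum_{ij}|q_{ij}|$ in time $\tilde O(\mathrm{nnz}(Q)\,\delta^{-7/2})$, and Brandão, Kueng and Stilck França [7] obtained additive error $\delta n\|Q\|$. Both scales can exceed $\bar q-\underline q$ by a factor of order $\sqrt n$ or more. An example is the direct sum of a symmetric Hadamard matrix and the single entry $n^{3/2}$. The methods known to us that give relative error for general $Q$, such as [2, 24], lose a power of $n$.

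Our algorithm takes $O((\mathrm{nnz}(Q)+n)\,\delta^{-5/2}\log^2(n/\delta))$ operations. Its error is $\delta$ times the range of the relaxation, and this range is at most twice either of the two scales. Thus it also improves the exponent of [18] for Maxcut, and it approximates the cut norm [1] of an arbitrary matrix within a constant factor in nearly linear time.

For general smooth concave functions on a high-dimensional box, with smoothness measured in $\ell_\infty$, no method converges faster than $1/j$ in $j$ steps, up to logarithmic factors [12, 15]. The last line of the table shows that quadratics admit the rate $1/j^2$. Earlier lower bounds for randomized matrix-vector methods concern eigenvectors and linear systems [8, 22, 23].

Our algorithm computes a Grothendieck factorization, as does that of Tropp [24]. Its update is related to the Lewis weight iteration of Cohen and Peng [10] and to the noncommutative scaling of Lindsey [19]. It estimates diagonals by Gaussian sketches, as in [3]. The main new points are that one Hellinger distance controls both the progress of a step and the distance from optimality, and that neither bound depends on the scaling of $Q$.

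The linear lower bound starts from the Gaussian example showing that $2/\pi$ is tight for the relaxation [1]. It hides one non-Gaussian direction in that example, as in [11], and shows that adaptive queries cannot approach this direction. The logarithmic lower bound adapts the idea of [23].

## 2 Semi-Definite Relaxation by Diagonal Scaling

As in [26], a linear term is removed by passing to the form $x^TQx+x_0c^Tx$ with $|x_0|\le1$. This form has the same extreme values as $q$, and for each feasible $(x,x_0)$ one of the points $\pm x$ is at least as good for $q$. We therefore take $c=0$ unless stated otherwise.

Let $d(X)$ denote the diagonal of $X$, let $D(y)$ be the diagonal matrix with diagonal $y$, and put $\langle Q,X\rangle=\mathrm{tr}(Q^TX)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The relaxation and its dual are

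$$\bar s(Q):=\max\{\langle Q,X\rangle:\ d(X)\le e,\ X\succeq0\}=\min\{e^Ty:\ D(y)\succeq Q,\ y\ge0\}.\tag{1}$$

Put $\bar s=\bar s(Q)$ and $\underline s=-\bar s(-Q)$. If a feasible $X$ is the Gram matrix of $v_1,\dots,v_n$, Ye's rounding draws a standard Gaussian vector $u$ and sets

$$\hat x_i=\|v_i\|\,\mathrm{sign}(v_i^Tu).\tag{2}$$

**Proposition 1** ([26, Theorems 2 and 3 and their proofs])

1. *$\underline s\le\underline q\le0\le\bar q\le\bar s$, and $\bar s-\underline s\le\frac{\pi}{4-\pi}(\bar q-\underline q)$.*
2. *For every feasible $X$, the point (2) satisfies $\mathrm E\,q(\hat x)\ge\frac2\pi\langle Q,X\rangle+(1-\frac2\pi)\underline s$.*
3. *$\bar q-\frac2\pi\bar s-(1-\frac2\pi)\underline s\le(\frac\pi2-1)(\bar q-\underline q)$.*

The second statement is proved in [26] for $X\succ0$ and extends by continuity.

For a nonzero symmetric matrix $A$ of order $n$, define

$$\gamma=\gamma(A):=\min\{e^Ty:\ -D(y)\preceq A\preceq D(y)\}.\tag{3}$$

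A *weight vector* is a vector $w>0$ with $e^Tw=1$. It determines the scaled matrix

$$M=M(w):=D(w)^{-1/2}AD(w)^{-1/2}.$$

**Proposition 2**

1. *$\|A\|_F\le\gamma\le\bar s(A)+\bar s(-A)$.*
2. *If $\lambda\ge\|M(w)\|$, then $\lambda w$ is feasible in (3). In particular, $\|M(w)\|\ge\gamma$.*
3. *If $A\succeq0$, then $\gamma=\bar s(A)=\max\{\langle A,X\rangle:\ d(X)=e,\ X\succeq0\}$.*

**Proof.** A feasible $y$ in (3) satisfies $a_{ij}^2\le y_iy_j$, and the sum of optimal dual solutions of (1) for $A$ and $-A$ is feasible in (3). This proves the first statement. The second follows from $-\lambda I\preceq M\preceq\lambda I$. If $A\succeq0$, then (3) is the dual in (1), and raising the diagonal of $X$ does not decrease $\langle A,X\rangle$. ■

The algorithm lowers $\|M(w)^k\|_F$ for $k=1,2,4,\dots$ in turn. Fix $\delta\in\{1/2,1/4,\dots\}$, and let $L$ be the least power of two for which

$$N:=\exp(L)\ge2^{30}n/\delta^2.$$

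Thus $L=O(\log(n/\delta))$. We use three standard facts.

**(F1)** If $X,Y$ are symmetric and $p\ge2$ is a power of two, then $\mathrm{tr}\,(XY)^p\le\mathrm{tr}\,X^pY^p$ [5, Section IX.3].

**(F2)** Let $M$ be symmetric and $0<\eta\le1$. The Lanczos method for $M^2$ with a random start uses $O(L/\sqrt\eta)$ products with $M$ to find a number $\lambda$ such that $\|M\|\le\lambda\le\exp(\eta)\|M\|$ with probability at least $1-1/N$ [17].

**(F3)** The Chebyshev expansion of $x^k$, truncated at degree $O(\sqrt{kL})$, is a polynomial $\psi_k$ with $|\psi_k(x)-x^k|\le N^{-3}$ on $[-1,1]$ [21, Theorem 3.3].

The algorithm has a *short run*, with $k_*=L$, for arbitrary $A$. It has a *long run*, with $k_*=L/\delta$, for $A\succeq0$.

**Scaling algorithm.** Start from $w=e/n$. For each *stage* $k=1,2,4,\dots,k_*$, put

$$\eta=\min\{1,L/k\},\qquad m=2^{16}/\eta,\qquad T=2^{13}L/\eta,$$

and repeat the following *step* $T$ times, with $M=M(w)$.

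1. If $k\le L$, let $\phi(x)=x^k$. Otherwise obtain $\lambda$ from (F2), and let $\phi(x)=\lambda^k\psi_k(x/\lambda)$.
2. Draw a fresh $n\times m$ standard Gaussian matrix $\Gamma$ and compute $Z=\phi(M)\Gamma$. Let $\hat t$ be the vector of the row norms of $Z/\|Z\|_F$.
3. Put
$$\rho_i=\frac{\sqrt{w_i}+2\hat t_i}{2\sqrt{w_i}+\hat t_i}\in[1/2,2],$$
and replace $w$ by the weight vector $w^+$ whose entries are proportional to $w_i\rho_i^{1/(2k)}$.

At the end, apply (F2) to the last $M(w)$ with $\eta=L/k_*$, and return $y=\lambda w$. A long run also returns an $n\times m$ matrix $U$. It is obtained by normalizing the rows of the matrix $Z$ from a uniformly random step of the last stage.

If a normalization would divide by zero, we take $\hat t_i=\sqrt{w_i}$, or an arbitrary unit row of $U$. The same convention applies if $\lambda=0$.

## 3 Approximation Analysis

Fix a stage $k$ and a weight vector $w$, and put $p=2k$. Define

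$$\Phi_k(w)=\frac{\|M^k\|_F}{\gamma^k},\qquad \tau=\frac{d(M^p)}{\mathrm{tr}\,M^p},\qquad t_i=\sqrt{\tau_i},\qquad h^2=\sum_i(t_i-\sqrt{w_i})^2.$$

Then $\tau$ is a probability vector, and $h$ is its Hellinger distance from $w$. Proposition 2 gives $\Phi_k\ge1$.

The first lemma shows that a step makes progress when $h$ is large.

**Lemma 1** *Every step satisfies*

$$\frac{\Phi_k(w^+)}{\Phi_k(w)}\le\min\Big\{2,\ 1-\frac{h^2}{16}+\frac98\|\hat t-t\|^2\Big\}.$$

**Proof.** Let $S=\sum_iw_i\rho_i^{1/p}$ and $R=D(\rho)^{-1/(2p)}$, so that $M(w^+)=S\,RMR$. By (F1) and Jensen's inequality,

$$\mathrm{tr}\,M(w^+)^p\le S^p\,\mathrm{tr}\,R^{2p}M^p\le\Big(\sum_iw_i\rho_i\Big)\Big(\sum_i\tau_i/\rho_i\Big)\mathrm{tr}\,M^p.$$

The ratio in the lemma is therefore at most $\frac12\sum_i(w_i\rho_i+\tau_i/\rho_i)$. This is at most $2$, and it equals $1-\frac12\sum_ig_i$, where

$$g_i=\tau_i(1-1/\rho_i)-w_i(\rho_i-1).$$

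Fix $i$, and write $a=\sqrt{w_i}$, $b=\hat t_i$ and $\Delta=|t_i-b|$. Direct substitution gives

$$g_i=(b-a)^2\,\frac{a^2+3ab+b^2}{2a^2+5ab+2b^2}+\frac{(b-a)(t_i^2-b^2)}{a+2b}.$$

The first fraction is at least $1/2$. Also $|t_i^2-b^2|\le2b\Delta+\Delta^2$ and $|b-a|\le a+2b$. Hence

$$g_i\ge\tfrac12(b-a)^2-|b-a|\Delta-\Delta^2\ge\tfrac14(b-a)^2-2\Delta^2\ge\tfrac18(t_i-a)^2-\tfrac94\Delta^2.$$

Summing over $i$ completes the proof. ■

The second lemma shows that $w$ is nearly optimal when $h$ is small.

**Lemma 2** *For every nonzero symmetric $A$,*

$$\big(\sqrt n/\Phi_k(w)\big)^{1/k}\ge2-(1+2h)^2.$$

*If $A\succeq0$, the right side can be replaced by $1-2h^2$.*

**Proof.** Let $y>0$ be feasible in (3). Put $g=e^Ty$ and $\beta_i=y_i/(gw_i)$. Then $\sum_iw_i\beta_i=1$ and $\pm M\preceq gD(\beta)$. Define the symmetric matrix $H$ by

$$H_{ij}=M_{ij}(M^{p-1})_{ij}/\mathrm{tr}\,M^p.$$

If $0\le r_i\le\beta_i^{-1/2}$ for all $i$, then $\|D(r)MD(r)\|\le g$. Hölder's inequality gives

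$$r^THr=\frac{\mathrm{tr}\,D(r)MD(r)M^{p-1}}{\mathrm{tr}\,M^p}\le\frac{g\,\mathrm{tr}\,|M|^{p-1}}{\mathrm{tr}\,M^p}\le\frac g\gamma\Big(\frac{\sqrt n}{\Phi_k(w)}\Big)^{1/k}.\tag{4}$$

We now bound $r^THr$ from below. Put $\bar r=\tau^Tr$ and $r'=r-\bar re$. Since $He=\tau$,

$$r^THr=\bar r^2+r'^THr'.$$

Suppose first that $A\succeq0$, and take $r_i=\beta_i^{-1/2}$. The Schur product theorem gives $H\succeq0$. By the Cauchy–Schwarz inequality,

$$(1-h^2/2)^2=\Big(\sum_i\sqrt{\tau_iw_i}\Big)^2\le\bar r\sum_iw_i\beta_i^{1/2}\le\bar r.$$

Thus $r^THr\ge(1-h^2/2)^4\ge1-2h^2$.

In general, let $\mu_a$ be the eigenvalues of $M$, and let $(R_{ab})$ represent $D(r')$ in an orthonormal eigenbasis. Young's inequality and the symmetry of $(R_{ab})$ give

$$\Big|\sum_{a,b}R_{ab}^2\mu_a\mu_b^{p-1}\Big|\le\sum_{a,b}R_{ab}^2\mu_b^p.$$

That is, $|r'^THr'|\le\sum_i\tau_ir_i'^2$. Using $2\bar r^2\ge4\bar r-2$, we obtain

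$$r^THr\ge2\bar r^2-\sum_i\tau_ir_i^2\ge2-\sum_i\tau_i(2-r_i)^2.$$

Take $r_i=\min\{2,\beta_i^{-1/2}\}$. Then $0\le2-r_i\le\min\{2,\beta_i^{1/2}\}$, and the triangle inequality gives

$$\Big(\sum_i\tau_i(2-r_i)^2\Big)^{1/2}\le\Big(\sum_iw_i\beta_i\Big)^{1/2}+2h=1+2h.$$

In both cases, substitute in (4) and let $g$ tend to $\gamma$. ■

Rescaling $Z$ does not affect the algorithm. For the analysis, divide it by $\sqrt m\,\|M^k\|_F$. Let $z$ be its vector of row norms, and put

$$Z_0=M^k\Gamma/(\sqrt m\,\|M^k\|_F).$$

Call a step *regular* if $k\le L$ or its call to (F2) succeeds. Given $w$, this event is independent of $\Gamma$ and has probability at least $1-1/N$.

**Lemma 3** *Given $w$ and that the step is regular,*

$$\mathrm E\|Z-Z_0\|_F^2\le1/m\qquad\text{and}\qquad\mathrm E\|z-t\|^2\le6/m.$$

*Given $w$ alone, $\mathrm E\|\hat t-t\|^2\le26/m$.*

**Proof.** If $k\le L$, then $Z=Z_0$. In a regular step with $k>L$ we have $\lambda^k\le N\|M\|^k$, so (F3) gives

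$$\|\phi(M)-M^k\|_F\le\sqrt n\,N^{-2}\|M\|^k\le\|M^k\|_F/N.$$

The first bound follows because $N\ge m$.

The squared norm of row $i$ of $Z_0$ is distributed as $\tau_i\chi$, where $m\chi$ is chi-squared with $m$ degrees of freedom. Since $\mathrm E(\sqrt\chi-1)^2\le\mathrm E(\chi-1)^2=2/m$, we get

$$\mathrm E\|z-t\|^2\le(\sqrt2+1)^2/m\le6/m.$$

Finally, $\hat t=z/\|z\|$ and $\|t\|=1$ imply $\|\hat t-t\|\le2\|z-t\|$. We always have $\|\hat t-t\|^2\le2$, so irregular steps contribute at most $2/N\le2/m$. ■

These lemmas give the guarantee of the scaling algorithm.

**Theorem 1** *Let $A\ne0$ be symmetric.*

1. *A short run uses $O(L^2)$ products with $A$. With probability at least $1-\delta$, its output $y$ is positive, is feasible in (3), and satisfies $e^Ty\le55\gamma$.*
2. *Let $A\succeq0$. A long run uses $O(\delta^{-5/2}L^2)$ products. With probability at least $1-\delta$, its output $y$ is feasible in (3) and satisfies $e^Ty\le\exp(4\delta)\gamma$. Moreover,*
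$$\mathrm E\langle A,UU^T\rangle\ge(1-14\delta)\gamma.$$

*In both cases the number of other operations is $O(n)$ times the bound on the number of products.*

**Proof.** A stage with $k\le L$ uses $Tmk=O(Lk)$ products. A stage with $k>L$ uses $O(TmL/\sqrt\eta)=O(\eta^{-5/2}L^2)$. Summing the two geometric series gives the stated counts. The Lanczos and Chebyshev recurrences have three terms, and a $2k$-th root takes $\log_2(2k)$ square roots. This gives the bound on the other operations.

*The vector $y$.* Suppose that $\Phi_k(w)\ge N^2$. Then the left side in Lemma 2 is at most $\exp(-L/k)$. If $k\le L$, the general bound in that lemma gives $h\ge1/8$. If $k>L$, then $A\succeq0$ and

$$1-2h^2\le\exp(-\eta)\le1-\eta/2.$$

In either case $h^2\ge\eta/64$. By Lemma 3,

$$\tfrac98\,\mathrm E\|\hat t-t\|^2\le2^{-11}\eta.\tag{5}$$

Lemma 1 therefore gives, for every $w$,

$$\mathrm E\,\Phi_k(w^+)\le(1-2^{-11}\eta)\,\Phi_k(w)+2N^2,$$

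where the last term covers the case $\Phi_k(w)<N^2$.

A stage that starts with $\Phi_k\le N^6$ thus ends with

$$\mathrm E\,\Phi_k\le N^6\exp(-4L)+2^{12}N^2/\eta\le2^{13}N^2/\eta.$$

By Markov's inequality it ends with $\Phi_k\le N^3$, except with probability $2^{13}/(\eta N)$. In that case the next stage starts with $\Phi_{2k}\le\Phi_k^2\le N^6$. The first stage starts with $\Phi_1=n\|A\|_F/\gamma\le n$.

The probability that some stage fails is consequently at most

$$2^{13}(L+2/\delta)/N\le2^{14}/\sqrt N\le\delta/2.$$

If none fails, the final matrix satisfies $\|M\|\le\gamma N^{3/k_*}$. If the last call to (F2) also succeeds, then $y$ is positive and feasible, and $e^Ty\le\exp(4L/k_*)\gamma$. This proves the claims about $y$, since $\exp(4)<55$.

*The matrix $U$.* In the last stage of a long run we have $\eta=\delta$. Condition on this stage starting with $\Phi_k\le N^6$. Take logarithms in Lemma 1, sum over the steps, and use (5) and $\Phi_k\ge1$. The value of $h$ at a uniformly random step then satisfies

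$$\mathrm E\,h^2\le16\,(6L/T+2^{-11}\delta)\le\delta.\tag{6}$$

At that step put $Y=D(w)^{1/2}U$ and $C=(I-M/\|M\|)^{1/2}$. Then $\|Y\|_F=1$ and $0\preceq C\preceq I$, so

$$\langle A,UU^T\rangle=\|M\|\,(1-\|CY\|_F^2)\ge\gamma\,(1-\|CY\|_F^2).\tag{7}$$

Corresponding rows of $Y$ and $Z$ point in the same direction, so $\|Y-Z\|_F\le h+\|z-t\|$. Hence

$$\|CY\|_F\le\|CZ_0\|_F+\|Z-Z_0\|_F+h+\|z-t\|.$$

Let $\nu_a\in[0,1]$ be the eigenvalues of $M/\|M\|$. One of them equals $1$. Separating those below $1-\delta$ gives

$$\mathrm E\big[\|CZ_0\|_F^2\,\big|\,w\big]=\frac{\sum_a(1-\nu_a)\nu_a^{2k}}{\sum_a\nu_a^{2k}}\le\delta+n/N^2\le2\delta.$$

Now use (6) and Lemma 3, and bound $\|CY\|_F^2$ by $1$ in an irregular step. We obtain

$$\mathrm E\|CY\|_F^2\le4\,(3\delta+7/m)+1/N\le13\delta.$$

Removing the conditioning adds at most $\delta/2$, and (7) gives the result. ■

One short run and one long run solve the relaxation for an indefinite matrix.

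**Theorem 2** *For every symmetric $Q$ and $0<\delta<1$, a randomized algorithm using $O(\delta^{-5/2}\log^2(n/\delta))$ products with $Q$, and $O(n)$ times as many other operations, returns vectors $v_1,\dots,v_n$ of dimension $O(1/\delta)$. Their Gram matrix $X$ is feasible in (1), and*

$$\mathrm E\langle Q,X\rangle\ge\bar s-\delta(\bar s-\underline s).$$

*It also returns a vector $y$ which, with probability at least $1-\delta$, is dual feasible and satisfies $e^Ty\le\bar s+\delta(\bar s-\underline s)$.*

**Proof.** One product with a Gaussian vector detects the case $Q=0$ almost surely, so assume $Q\ne0$. Let $\delta'$ be the largest power of two not exceeding $\delta/1000$. Both runs use the parameter $\delta'$.

Let $y^0$ be the output of a short run on $Q$. Make a long run on the matrix

$$A=\frac14\begin{pmatrix}Q&Q\\Q&Q\end{pmatrix}+\frac12\begin{pmatrix}D(y^0)&0\\0&D(y^0)\end{pmatrix}$$

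of order $2n$. A product with $A$ takes one product with $Q$. The run returns unit rows $u_1,\dots,u_{2n}$ and a vector $(y',y'')$. Put

$$v_i=(u_i+u_{n+i})/2,\qquad y=y'+y''-y^0.$$

Then $X$ is always feasible, and $\langle Q,X\rangle=\langle A,UU^T\rangle-e^Ty^0$.

Suppose that the short run succeeds. Then $Q\succeq-D(y^0)$, and convexity of the square gives $A\succeq0$. Also $A\neq0$, because $y^0>0$. Every vector of norm at most one is the midpoint of two unit vectors, after adding a dimension. Proposition 2 therefore gives

$$\gamma(A)=\bar s+e^Ty^0\le56(\bar s-\underline s).$$

If the short run fails, we still have $\langle Q,X\rangle\ge\underline s$. By Theorem 1,

$$\bar s-\mathrm E\langle Q,X\rangle\le(14\cdot56+1)\,\delta'(\bar s-\underline s)\le\delta(\bar s-\underline s).$$

Suppose that both runs succeed. Testing $D(y',y'')\succeq A$ on vectors $(x,x)$ gives $D(y)\succeq Q$, and testing it on vectors $(x,-x)$ gives $y\ge0$. Finally,

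$$e^Ty\le\bar s+(\exp(4\delta')-1)\gamma(A)\le\bar s+\delta(\bar s-\underline s).\qquad■$$

We return to (QP), now allowing a linear term.

**Theorem 3** *Let $0<\delta<1$ and $0<\epsilon<1$.*

1. *With $O(\delta^{-5/2}\log^2(n/\delta))$ gradient evaluations, a randomized method achieves accuracy $\pi/2-1+\delta$ on all quadratics and accuracy $1-2/\pi+\delta$ on convex quadratics. In particular, $O(\log^2n)$ evaluations achieve accuracy $4/7$.*
2. *With $O(\log^2n+\epsilon^{-1/2})$ evaluations, a randomized method achieves accuracy $\epsilon$ on concave quadratics.*

*Both methods use $O(n)$ times as many other operations.*

**Proof.** Homogenize, apply Theorem 2 with $\delta/3$, and round by (2). Since $2/(4-\pi)<3$, Proposition 1 gives

$$\bar q-\mathrm E\,q(\hat x)\le\Big[\bar q-\frac2\pi\bar s-\Big(1-\frac2\pi\Big)\underline s\Big]+\delta(\bar q-\underline q).$$

The bracket is at most $(\pi/2-1)(\bar q-\underline q)$.

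Now let $Q\succeq0$. The homogenized relaxation has the objective

$$\sum_{i,j}q_{ij}v_i^Tv_j+v_0^T\sum_ic_iv_i.$$

It is linear in $v_0$, so it has a minimizer with $\|v_0\|=1$. Put $x_i=v_0^Tv_i$. Then $x$ is feasible and $(v_i^Tv_j)\succeq xx^T$, so $\underline s\ge q(x)\ge\underline q$. As $\bar s\ge\bar q$, the bracket is at most $(1-2/\pi)(\bar q-\underline q)$. This proves the first statement.

For the second, let $Q\preceq0$. The case $Q=0$ is trivial. For feasible $x$,

$$-x^TQx=q(0)-\tfrac12\big(q(x)+q(-x)\big)\le\bar q-\underline q.$$

Apply Proposition 1(2) to $-Q$, whose relaxation has minimum zero. Together with Proposition 2(3), it gives $\gamma(-Q)\le\frac\pi2(\bar q-\underline q)$.

A short run with $O(\log^2(n/\epsilon))$ evaluations therefore finds, with probability at least $1-\epsilon/2$, a vector $y>0$ such that

$$-Q\preceq D(y),\qquad e^Ty\le87(\bar q-\underline q).$$

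In the variables $D(y)^{1/2}x$, the gradient of $-q$ has Lipschitz constant $2$. The feasible set is still a box, so projection onto it takes $O(n)$ operations, and its points have squared norm at most $e^Ty$.

The accelerated projected gradient method has error at most $2\Lambda R^2/(j+1)^2$ after $j$ steps, where $\Lambda$ is the Lipschitz constant and $R$ is the initial distance to a solution [4, Theorem 4.4]. Started at the origin, it gives

$$\bar q-q(x_j)\le348\,(\bar q-\underline q)/(j+1)^2.$$

Taking $j=O(\epsilon^{-1/2})$ makes this at most $\frac\epsilon2(\bar q-\underline q)$. It remains to note that $\log^2(1/\epsilon)=O(\epsilon^{-1/2})$. ■

For a bilinear objective we have $\underline s=-\bar s$. Theorem 2 with $\delta=10^{-3}$ and Proposition 1(2) then give the following.

**Corollary 1** *Let $B$ be a real matrix with $n$ rows and columns in total. In $O((\mathrm{nnz}(B)+n)\log^2n)$ operations one can find random vectors $x,x'$ with entries in $[-1,1]$ such that $\mathrm E\,x^TBx'$ is at least $0.27$ times the maximum over all such vectors.*

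This maximum is within a factor $4$ of the cut norm of $B$ [1].

## 4 Lower Bound Analysis

Both lower bounds use $q(x)=\|G^Tx\|^2$ for a random matrix $G$. These objectives are convex, and $\underline q=0$. We may fix the random choices of the method, since our estimates can be averaged over them afterwards.

We answer a query $x$ by revealing first $G^Tx$ and then $G(G^Tx)$, which determines the gradient. The following conditioning lemma is standard; see [6].

**Lemma 4** *Let $G$ be a standard Gaussian matrix. Let a deterministic procedure adaptively request a fixed number of products of the forms $G^Tx$ and $Gy$. Let $P$ and $P'$ be the projections onto the orthogonal complements of the vectors $x$ and of the vectors $y$ used. Then the answers determine $G-PGP'$. Given the answers, $PGP'$ is distributed as $PG'P'$, where $G'$ is a fresh standard Gaussian matrix.*

**Proof.** Use induction on the number of requests. A new product $Gy$ reveals exactly $PGP'y$ beyond what is known. The restriction of $PGP'$ to the orthogonal complement of $P'y$ is Gaussian and independent of this vector. Products $G^Tx$ are treated in the same way. ■

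Let $\xi$ be a random sign and $g$ an independent standard Gaussian variable. For $0\le a<1$, the density of $a\xi+\sqrt{1-a^2}\,g$ with respect to the standard Gaussian law is

$$f_a(t)=\frac1{\sqrt{1-a^2}}\exp\Big(-\frac{a^2(1+t^2)}{2(1-a^2)}\Big)\cosh\frac{at}{1-a^2}.$$

The essential feature of the next lemma is the fourth power of $\alpha$, which holds uniformly in the shift $\mu$.

**Lemma 5** *Let $0<\kappa<1$ and $a=\sqrt{1-\kappa}$, and put $\ell(z)=\prod_{i=1}^nf_a(z_i)$. Let $0<\alpha\le1/\sqrt5$ and $1-\alpha^2\le\omega^2\le1$. Let $P$ be an orthogonal projection of corank at most $J$, and let $g$ be standard Gaussian in $\Re^n$. Then, for every $\mu\in\Re^n$,*

$$\mathrm E\,\ell(\mu+\omega Pg)\le\exp\Big(\frac J{2\kappa}+3n\alpha^4\Big).$$

**Proof.** We first show that

$$f_b(t)\le\exp(3b^4)\qquad\text{for all }t\text{ and }b^2\le1/5.\tag{8}$$

Put $u=b|t|/(1-b^2)$. Since $-\ln(1-b^2)\le b^2/(1-b^2)$,

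$$\ln f_b(t)\le\ln\cosh u-(1-b^2)u^2/2.$$

The right side is maximized at $u=0$ or at a positive solution of $\tanh u=(1-b^2)u$. Such a solution has $u<1$, because $\tanh u/u$ is decreasing and $\tanh1<4/5$. On $[0,1]$ we have

$$\tanh u\le u-u^3/3+2u^5/15\le u-u^3/5,$$

so the solution satisfies $u^2\le5b^2$. As $\ln\cosh u\le u^2/2$, the maximum is at most $b^2u^2/2\le3b^4$. This proves (8).

Next, take two standard Gaussian variables with correlation $\alpha$, and reweight their joint law by $f_a$ of the first. The second then has density $f_{a\alpha}$. In other words,

$$\mathrm E\,f_a(\alpha t+\sqrt{1-\alpha^2}\,g_1)=f_{a\alpha}(t).$$

Write $\omega g$ as the sum of independent Gaussian vectors with covariances $(1-\alpha^2)I$ and $(\omega^2-1+\alpha^2)I$, and absorb the second into $\mu$. Then (8) gives

$$\mathrm E\,\ell(\mu+\omega g)\le\exp(3n\alpha^4).\tag{9}$$

Finally, $(\ln f_a)''\ge-1/\kappa$. The vector $\omega(I-P)g$ is centered, is independent of $Pg$, and has expected squared norm at most $J$. Taylor's formula and Jensen's inequality give, for every fixed $z$,

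$$\mathrm E\,\ell(z+\omega(I-P)g)\ge\ell(z)\exp(-J/(2\kappa)).$$

Take $z=\mu+\omega Pg$, average, and apply (9). ■

We can now prove the main lower bound.

**Theorem 4** *Let $c_0=10^{-9}$, $0<\theta<1-2/\pi$ and $n\ge1/(c_0\theta^5)$. There is a distribution on positive semi-definite matrices $Q$ of order $n$ with the following property. For $q(x)=x^TQx$, the feasible output of any randomized method using at most $c_0\theta^5n$ gradient evaluations satisfies*

$$\Pr\Big\{q(\hat x)>\Big(\frac2\pi+\theta\Big)\bar q\Big\}\le3\exp(-c_0\theta^4n).$$

**Proof.** Put

$$\kappa=\theta/10,\qquad r=\lfloor\kappa^2n\rfloor\ge\kappa^2n/2,\qquad\alpha^2=r/(24n).$$

Choose independently a uniform unit vector $v\in\Re^r$, a standard Gaussian $n\times r$ matrix $G_0$, a uniform sign vector $\xi\in\Re^n$ and a standard Gaussian vector $g\in\Re^n$. Define

$$z=\sqrt{1-\kappa}\,\xi+\sqrt\kappa\,g,\qquad G=G_0(I-vv^T)+zv^T,\qquad Q=GG^T.$$

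Let $\Pr_0$ be the law under which $G$ is standard Gaussian and independent of $v$. The actual law of $(G,v)$ has density $\ell(Gv)$ with respect to $\Pr_0$.

*The method does not approach $v$.* Count the output as a last query. We may assume that the queries are $x_1,\dots,x_J=\hat x$, for a fixed

$$J\le2c_0\theta^5n\le\kappa r^2/(384n).$$

Put $y_j=G^Tx_j$. Let $\alpha_j$ be the norm of the projection of $v$ onto the span of $y_1,\dots,y_j$, with $\alpha_0=0$. Consider the disjoint events

$$\mathcal E_j=\{\alpha_{j-1}\le\alpha<\alpha_j\},\qquad j=1,\dots,J.$$

Their union is $\{\alpha_J>\alpha\}$.

Condition on $v$ and on everything revealed up to and including $y_j$, but not on $Gy_j$. This information determines whether $\mathcal E_j$ occurs. By Lemma 4, the conditional law of $Gv$ under $\Pr_0$ is that of

$$\mu+\sqrt{1-\alpha_{j-1}^2}\,Pg',$$

where $\mu$ is fixed, $P$ has corank at most $J$, and $g'$ is standard Gaussian. Lemma 5 applies on $\mathcal E_j$, because the variance involves $\alpha_{j-1}$ rather than $\alpha_j$. Summing over $j$ gives

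$$\Pr\{\alpha_J>\alpha\}\le\exp\Big(\frac J{2\kappa}+3n\alpha^4\Big)\,{\Pr}_0\{\alpha_J>\alpha\}.$$

Under $\Pr_0$, the vector $v$ is independent of the span of $y_1,\dots,y_J$. A standard Gaussian vector in $\Re^r$ is $v$ times an independent radius of mean square $r$. Jensen's inequality therefore gives $\mathrm E_0\exp(r\alpha_J^2/4)\le2^{J/2}$. By Markov's inequality,

$$\Pr\{\alpha_J>\alpha\}\le\exp\Big(\frac J\kappa+3n\alpha^4-\frac{r\alpha^2}4\Big)=\exp\Big(\frac J\kappa-\frac{r^2}{192n}\Big)\le\exp\Big(-\frac{r^2}{384n}\Big).\tag{10}$$

*The value of the output.* If $\alpha_J\le\alpha$, then $|v^Ty_J|\le\alpha\|y_J\|$. Hence

$$(1-\alpha^2)\,q(\hat x)\le\|(I-vv^T)G^T\hat x\|^2\le W^2,\qquad W:=\max_{x\in\{-1,1\}^n}\|G_0^Tx\|.$$

For sign vectors $x,x'$ and unit vectors $u,u'$,

$$\|xu^T-x'u'^T\|_F^2\le\|x-x'\|^2+n\|u-u'\|^2.$$

The Sudakov–Fernique inequality [25] therefore gives $\mathrm E\,W\le n\sqrt{2/\pi}+\sqrt{nr}$. Moreover, $W$ is a $\sqrt n$-Lipschitz function of $G_0$. By Gaussian concentration,

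$$W\le n(\sqrt{2/\pi}+2\kappa)$$

except with probability $\exp(-r/2)$.

*The optimal value.* Again except with probability $\exp(-r/2)$,

$$\sqrt{\bar q}\ge\xi^TGv=n\sqrt{1-\kappa}+\sqrt\kappa\,\xi^Tg\ge n(1-2\kappa).$$

Outside the three exceptional events, and since $\kappa<0.037$,

$$\frac{q(\hat x)}{\bar q}\le\Big(\frac{\sqrt{2/\pi}+2\kappa}{1-3\kappa}\Big)^2\le\big(\sqrt{2/\pi}+5\kappa\big)^2\le\frac2\pi+\theta.$$

By (10), their total probability is at most $3\exp(-\kappa^4n/1536)\le3\exp(-c_0\theta^4n)$. ■

Above the threshold, some dependence on the dimension remains necessary.

**Theorem 5** *For every fixed $0\le\epsilon<1$, a randomized method of accuracy $\epsilon$ on convex quadratics needs $\Omega(\log n)$ gradient evaluations.*

**Proof.** Fix $\lambda>3$ with $16/(\lambda-3)^2<1-\epsilon$. Let

$$G=G_0+\lambda\xi\xi^T/\sqrt n,$$

where $G_0$ is standard Gaussian of order $n$ and $\xi$ is an independent uniform sign vector. A method using $K$ evaluations receives $2K$ products with $G$ or $G^T$. Let $I_j$ be the mutual information between $\xi$ and the first $j$ answers.

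For a fixed unit vector $x$ we have $\mathrm E\exp((\xi^Tx)^2/4)\le\sqrt2$. If the unit vector $x$ is a function of the first $j$ answers, the variational formula for relative entropy therefore gives

$$\mathrm E(\xi^Tx)^2\le4(I_j+1).\tag{11}$$

By linearity, we may take each requested vector $x$ to be a unit vector orthogonal to the earlier ones on the same side. Apply Lemma 4 to $G_0$, conditionally on $\xi$. The new part of the answer is a standard Gaussian vector in a known subspace, shifted by a vector of norm at most $\lambda|\xi^Tx|$. Hence

$$I_{j+1}-I_j\le\tfrac12\lambda^2\,\mathrm E(\xi^Tx)^2\le2\lambda^2(I_j+1),$$

and so $I_j+1\le(1+2\lambda^2)^j$.

Suppose that $(1+2\lambda^2)^{2K}\le\sqrt n$. Since $\|\hat x\|^2\le n$, inequality (11) gives $\mathrm E(\xi^T\hat x)^2\le4n^{3/2}$. With probability $1-o(1)$ we then have $|\xi^T\hat x|\le n/\lambda$ and $\|G_0\|\le3\sqrt n$. On this event,

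$$\|G^T\hat x\|\le4n\qquad\text{and}\qquad\|G^T\xi\|\ge(\lambda-3)n.$$

The mean relative error therefore exceeds $\epsilon$ for large $n$. ■

Combining the upper and lower bounds gives the threshold.

**Corollary 2** *Fix $0\le\epsilon<1$, and consider the least number of gradient evaluations with which a randomized method achieves accuracy $\epsilon$ for (QP) on convex quadratics. If $\epsilon>1-2/\pi$, this number lies between $\Omega(\log n)$ and $O(\log^2n)$. If $\epsilon<1-2/\pi$, it is $\Theta(n)$.*

**Proof.** The first claim follows from Theorems 3 and 5. For the second, take $\theta=(1-2/\pi-\epsilon)/2$ in Theorem 4. With at most $c_0\theta^5n$ evaluations, the mean relative error is at least $(\epsilon+\theta)(1-o(1))$, which exceeds $\epsilon$ for large $n$. On the other hand, $n+1$ evaluations determine $q$. ■
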